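\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tth}{\widetilde{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\title{Predicting the supremum of a Gaussian random field\\ from few of its values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many values of a Gaussian random field with known law must be seen in order to know its supremum. Let $\sigma^2$ bound the variances of the field, and let $\dd$ be the intrinsic dimension of the maximisation problem, which is at most $1+2\log N$ for a field on $N$ points. We prove that $n$ values chosen by posterior sampling predict the supremum with mean squared error at most $C\sigma^2/\log(2+n/\dd)$. For large $\dd$ and $n\le e^{\dd/8}$ this rate is optimal in the worst case, even among adaptive linear measurements. With deterministic points, polynomially many values in $\dd$ give the error $\varepsilon\sigma^2$ for each fixed $\varepsilon$, and the degree of the polynomial must grow as $\varepsilon\to0$. The results are applied to the maximal eigenvalue of a Gaussian random matrix.
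\end{abstract}

\section{Introduction}

The optimal value of a random optimisation problem is the supremum of a random field. Examples are the maximum of a log-likelihood, the ground state energy of a spin glass and the top eigenvalue of a random matrix. If the field is Gaussian with variances at most $\sigma^2$, then its supremum has variance at most $\sigma^2$, however large the index set is; see \citet{Le}. This bounds the fluctuation but does not say where it comes from.

An answer is known for smooth fields on $\R^p$ with a concave mean and small noise. The argument of \citet{BS}, which builds on \citet{Sp}, approximates the supremum by the value of the field at one deterministic point plus a quadratic form in the gradient at that point. So $p+1$ numbers carry the fluctuation. Outside this regime the field can have exponentially many competing local maxima, and it is not clear that a few values should reveal the height of the largest one.

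We show that for Gaussian fields with known law they always do, on the scale $\sigma$. In its simplest form the result reads as follows. Take any $N\ge2$ jointly Gaussian variables with known means and covariances, and with variances at most one. Then one can look at $e^{C/\varepsilon}\log N$ of them, in $\lceil 2/\varepsilon\rceil$ adaptive rounds, and predict the maximum of all $N$ with mean squared error $\varepsilon$. The rule is the same for all fields: draw the next points from the conditional law of the maximiser. Locating the maximiser, in contrast, can require looking at a fixed fraction of the $N$ variables.

We also compare this rule, field by field, with arbitrary adaptive linear measurements. Finally we bound the number of values needed when the points are fixed in advance, and we prove lower bounds in both settings. All results count evaluations of the field. We make no claim about the cost of computing the points or the prediction.

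\section{Main setup}

Let $X$ be a standard Gaussian vector in $\R^\nu$ and let $\Theta$ be a compact metric space. None of our bounds depends on $\nu$. We assume the following.
\begin{description}
\item[$\boldsymbol{(G)}$] \emph{The field has the form $G(X,\theta)=M(\theta)+\zeta(\theta)$ with $\zeta(\theta)=\phi(\theta)^\top X$, where $M:\Theta\to\R$ and $\phi:\Theta\to\R^\nu$ are known continuous functions.}
\item[$\boldsymbol{(V)}$] \emph{For some $\sigma>0$ and all $\theta\in\Theta$, $\Var\zeta(\theta)=|\phi(\theta)|^2\le\sigma^2$.}
\end{description}
Every finite Gaussian family is of this form. Put
\[
f(x)=\max_{\theta\in\Theta}G(x,\theta),\qquad Z=f(X),
\]
and let $\tth=\tth(X)$ be a measurable choice of a maximiser. The \emph{intrinsic dimension} of the problem is
\[
\dd=1+\sigma^{-2}\bigl(\E\zeta(\tth)\bigr)^2 .
\]

\emph{Posterior sampling}, which goes back to \citet{Th}, proceeds in $R$ rounds. In each round we draw $m$ points $\theta_a$ from the conditional law of $\tth$ given all earlier points and observations. Given this past, the points are independent of each other and of $X$. We then observe $G(X,\theta_a)+\tau\xi_a$, where the $\xi_a$ are fresh standard Gaussian variables and $\tau\in[0,\sigma]$ is a known noise level. Exact evaluation corresponds to $\tau=0$. Let $\F_j$ be generated by the first $j$ rounds, and denote
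\[
n=Rm,\qquad \err_{R,m}=\E\bigl(Z-\E[Z\mid\F_R]\bigr)^2 .
\]

A \emph{linear scheme} of length $k$ chooses arbitrary vectors $u_1,\dots,u_k\in\R^\nu$ and observes $u_i^\top X$ without noise. Each $u_i$ may depend on the earlier answers and on external randomness. The scheme is \emph{non-adaptive} if the $u_i$ do not depend on the answers. Let $\err_k^*$ be the infimum of the mean squared error in predicting $Z$ over all linear schemes of length $k$.

\paragraph{Discussion}
The number $\E\zeta(\tth)$ is the expected amount by which the optimal value overstates the mean at the selected point. Consider the unconstrained quadratic field $\theta^\top V_0X-|D_0\theta|^2/2$ with positive definite $V_0$ and $D_0$. There this number equals $\tr(D_0^{-2}V_0^2)$, the effective dimension used by \citet{BS}. Our $\dd$ is a scale-free version of it. In general $0\le\E\zeta(\tth)\le\E\max_\theta\zeta(\theta)$, so
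\begin{equation}\label{logN}
\dd\le1+2\log N\qquad\text{if $\Theta$ has $N$ points.}
\end{equation}

\section{Main results}

Below $C$ and $c$ are positive absolute constants which may change from line to line.

\begin{theorem}\label{main}
Under $(G)$ and $(V)$, for all $R,m\ge1$,
\[
\err_{R,m}\le\sigma^2\Bigl(\frac1R+\frac{C}{\log(2+n/\dd)}\Bigr).
\]
\end{theorem}

With one point per round, the first term is absorbed by the second. Together with \eqref{logN} the theorem gives the statement from the introduction.

\begin{corollary}
Let $0<\varepsilon<1$. The maximum of $N\ge2$ jointly Gaussian variables with known law and variances at most one can be predicted with mean squared error at most $\varepsilon$ from at most $e^{C/\varepsilon}\log N$ of them, selected in $\lceil2/\varepsilon\rceil$ rounds.
\end{corollary}

A particular field may be much easier to predict than its intrinsic dimension suggests. Posterior sampling adapts to this.

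\begin{theorem}\label{oracle}
Under $(G)$ and $(V)$, for all $R,m,k\ge1$,
\[
\err_{R,m}\le\err^*_k+4\sigma^2\Bigl(\frac1R+3\sqrt{\frac kn}\Bigr)^{1/2}.
\]
\end{theorem}

Thus, up to an additive error $\varepsilon\sigma^2$, any $k$ fully adaptive linear measurements can be replaced by $Ck/\varepsilon^4$ noisy point evaluations made in $C/\varepsilon^2$ rounds. The next result concerns a single round.

\begin{theorem}\label{fixed}
For every integer $k\ge1$ and every $\delta>0$ there is a constant $C(k,\delta)$ such that, under $(G)$ and $(V)$,
\[
\err_{1,m}\le\sigma^2\Bigl(\frac1{k+2}+\delta\Bigr)\qquad\text{whenever } m\ge C(k,\delta)\,\dd^k .
\]
In particular, this accuracy is attained with $m$ deterministic points.
\end{theorem}

The logarithmic rate in Theorem~\ref{main} cannot be improved, and the linear dependence on $\dd$ requires adaptivity.

\begin{theorem}\label{lower}
\begin{enumerate}
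\item[(i)] For every $d\ge C$ and every integer $1\le k\le e^{d/8}$ there is a finite centred Gaussian family with unit variances and $\dd\le d$ for which $\err_k^*\ge c/\log(2+k/d)$.
\item[(ii)] For every integer $k\ge1$ there is $c_k>0$ with the following property. There are fields satisfying $(G)$ and $(V)$, with arbitrarily large $\dd$, on which every non-adaptive linear scheme of length at most $c_k\dd^k$ has mean squared error at least $c_k\sigma^2$.
\end{enumerate}
\end{theorem}

We do not know whether the terms $1/R$ and $1/(k+2)$ in Theorems~\ref{main} and~\ref{fixed} have the best possible order.

\paragraph{Applications (smooth fields)}
Let $\Theta=\{\theta\in\R^p:|V_0(\theta-\theta^*)|\le\mathtt r\}$ with $V_0$ positive definite. Suppose $(G)$ holds, $\phi$ is smooth, and $\Var\{\nabla\zeta(\theta)\}\preceq V_0^2$ on $\Theta$. The field $G(X,\theta)-G(X,\theta^*)$ satisfies $(V)$ with $\sigma=\mathtt r$. By the Sudakov--Fernique inequality its centred part has expected supremum at most $\mathtt r\sqrt p$, so $\dd\le p+1$. Hence $e^{C/\varepsilon}p$ values predict $\sup_\theta G(X,\theta)-G(X,\theta^*)$ with mean squared error $\varepsilon\mathtt r^2$. This is the same order in $p$ as for the quadratic approximation, but the mean is now arbitrary and there is no small parameter.

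\paragraph{Applications (maximal eigenvalue)}
Let $A$ be a real symmetric $p\times p$ matrix with jointly Gaussian entries and any known mean and covariance. Take $G=\theta^\top A\theta$ on the unit sphere, so that
\[
Z=\lambda_{\max}(A),\qquad\sigma^2=\max_{|\theta|=1}\Var(\theta^\top A\theta).
\]
A $1/4$-net with at most $9^p$ points gives $\E\lambda_{\max}(A-\E A)\le2\sigma\sqrt{2\log(2\cdot9^p)}$, so $\dd\le25p$. Hence $e^{C/\varepsilon}p$ Rayleigh quotients predict $\lambda_{\max}(A)$ with mean squared error $\varepsilon\sigma^2$, although $A$ has $p(p+1)/2$ entries. No spectral gap of $\E A$ is needed.

The order $p$ is optimal. Let the off-diagonal part of the first row and column be a standard Gaussian vector $X\in\R^{p-1}$, and let all other entries vanish. Then $Z=|X|$, $\sigma=1$ and $\Var Z\to1/2$ as $p\to\infty$. Lemma~\ref{reveal} below gives $\err_k^*\ge\Var Z-4\sqrt{k/(p-1)}$.

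We now compare our bounds with earlier work. The closest result we know is the sparsification theorem of \citet{DNOS}. It approximates the supremum of a centred Gaussian field by a shifted maximum over a deterministic set, whose size depends only on the ratio of $\E Z$ to the accuracy. That predictor is simpler than ours. However, bounds in terms of this ratio alone are at least exponential, so at accuracy proportional to $\sigma$ they are at least exponential in $\sqrt\dd$. Theorems~\ref{main} and~\ref{fixed} are linear and polynomial in $\dd$. The second one is a junta theorem in the sense of \citet{Fr}.

The theory of superconcentration treats fields with $\Var Z=o(\sigma^2)$, for which no observation is needed at our accuracy; see \citet{Ch} and \citet{PV}. Our results describe the fluctuation when it is not small. In Bayesian optimisation, \citet{SKKS} and \citet{RV} bound the cost of \emph{finding} a nearly optimal point. This cost can be polynomial in $N$, as it is for independent variables. \citet{WJ} use information about the maximal value to choose the points, again with optimisation as the goal.

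\section{Proof of the main results}

In the upper bounds we take $\sigma=1$, so that $f$ is convex and $1$-Lipschitz. Each round of sampling removes the directions in which the gradient of $f$ has a large conditional second moment. This can happen only a limited number of times. Once no such directions are left, no short linear scheme can learn much more, and convexity forces the remaining variance to be small when $n$ is much larger than $\dd$.

We write $\|\cdot\|$ for the Hilbert--Schmidt norm of a matrix or tensor and $\|\cdot\|_{S_q}$ for the Schatten norms. Projections are orthogonal, and $P^\perp=\Id-P$. For a tensor $T$, let $T_{(j)}$ be the matrix whose row index is the $j$th index of $T$ and whose column index collects the others.

We recall some standard facts on Hermite expansions; see \citet{Ja}. Let $g$ be Lipschitz or a polynomial. Denote by $g^{[k]}$ its component of degree $k$, and by $T_k=T_k(g)$ the constant symmetric tensor $\nabla^kg^{[k]}$. Put $\Sigma(g)=\E\nabla g(X)\nabla g(X)^\top$. Then
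\begin{equation}\label{herm}
\|g^{[k]}\|_{L^2}^2=\frac{\|T_k\|^2}{k!},\qquad
\Sigma(g)=\sum_{k\ge1}\Sigma(g^{[k]}),\qquad
\Sigma(g^{[k]})=\frac{(T_k)_{(1)}(T_k)_{(1)}^\top}{(k-1)!}.
\end{equation}
In particular $\sum_kk\|g^{[k]}\|_{L^2}^2\le1$ if $g$ is $1$-Lipschitz. For a fixed projection $P$, the function $\E[g(X)\mid PX]$ has tensors $P^{\otimes k}T_k$, and the Poincar\'e inequality gives
\begin{equation}\label{poinc}
\E\Var\bigl(g(X)\mid PX\bigr)\le\tr P^\perp\Sigma(g).
\end{equation}
For $0\le t<1$ the function $g_t(z)=\E g(z+\sqrt{1-t}\,X)$ is smooth, and
\begin{equation}\label{heat}
\E\nabla^jg_t(\sqrt tX)=T_j,\qquad
\E\|\nabla^jg_t(\sqrt tX)\|^2=\sum_{i\ge0}\frac{t^i}{i!}\|T_{i+j}\|^2 .
\end{equation}
The $i$th term of this sum comes from the component of degree $i$. Finally, $T_2\succeq0$ if $g$ is convex, and
\begin{equation}\label{trace}
\tr T_2=\E X^\top\nabla g(X)=\E g(X)\bigl(|X|^2-\E|X|^2\bigr).
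\end{equation}
Since $\nabla f(X)=\phi(\tth)$ almost surely, $\tr T_2(f)=\E\zeta(\tth)\le\sqrt\dd$.

Consider a linear scheme, and let $P$ be the projection onto the span of its vectors. By induction on the length, the conditional law of $X$ given the transcript is that of $PX+P^\perp X'$, where $X'$ is an independent standard Gaussian vector.

Append the noise variables $\xi_a$ to $X$ as new coordinates with unit vectors $e_a$. Posterior sampling is then a linear scheme with vectors $\phi(\theta_a)+\tau e_a$. Let $P_j$ be its projection after $j$ rounds, and put
\[
f^j(x)=f(P_jX+P_j^\perp x),\qquad\psi_j=P_j^\perp\phi(\tth),\qquad\Sigma_j=\E[\psi_j\psi_j^\top\mid\F_j].
\]
Given $\F_j$, the function $f^j$ is convex and $1$-Lipschitz, and $Z$ has the law of $f^j(X')$. At every $x$, the vector $P_j^\perp\phi(\theta)$ at a maximiser $\theta$ is a subgradient of $f^j$. Hence $\Sigma(f^j)=\Sigma_j$.

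For $\eta>0$ let $\Lambda_j$ be the sum of those eigenvalues of $\Sigma_j$ which exceed $\eta$. Lemma~\ref{energy} provides a deterministic $j<R$ with
\begin{equation}\label{good}
\E\Lambda_j\le\frac1R+\frac2{n\eta}.
\end{equation}
We also have $\err_{R,m}\le\E\Var(Z\mid\F_j)$.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $r=n/\dd$. Since $\Var Z\le1$, we may assume $r\ge2$. Take $\eta=1/(\dd\sqrt r)$, choose $j$ as in \eqref{good}, and condition on $\F_j$. Let $Q$ be the spectral projection of $\Sigma_j$ for the eigenvalues above $\eta$, and put $h(x)=\E_{X'}f^j(QX'+Q^\perp x)$. This function is convex and $1$-Lipschitz. By \eqref{poinc},
\[
\Var(Z\mid\F_j)\le\Lambda_j+\Var h(X').
\]
By \eqref{herm} and Jensen's inequality,
\[
T_1(h)T_1(h)^\top+T_2(h)^2\preceq\Sigma(h)\preceq Q^\perp\Sigma_jQ^\perp\preceq\eta\,\Id .
\]
Also $T_2(h)=Q^\perp T_2(f^j)Q^\perp$ with $T_2(f^j)\succeq0$. Therefore
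\[
|T_1(h)|^2\le\eta\le r^{-1/2},\qquad\|T_2(h)\|^2\le\sqrt\eta\,\tr T_2(f^j).
\]
Lemma~\ref{tracelemma} gives $\E\|T_2(h)\|^2\le\sqrt{\eta\dd}=r^{-1/4}$. So $\|T_2(h)\|^2\le r^{-1/8}$ with probability at least $1-r^{-1/8}$. On this event we apply Proposition~\ref{convex} to $h$, and on its complement we use $\Var h(X')\le1$. Since $n\eta=\sqrt r$, we obtain
\[
\err_{R,m}\le\frac1R+3r^{-1/2}+r^{-1/8}+\frac{C}{\log r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Run any linear scheme of length $k$ on the same $X$, with independent external randomness, and let $\G$ be its transcript. Take $\eta=\sqrt{2/(nk)}$ and $j$ as in \eqref{good}. Given $\F_j$, this is a linear scheme for $X'$ with vectors $P_j^\perp u_i$. Every projection $P$ of rank at most $k$ satisfies $\tr\Sigma_jP\le\Lambda_j+k\eta$. Lemma~\ref{reveal}, applied to $f^j$, gives
\[
\Var(Z\mid\F_j)\le\E\bigl[\Var(Z\mid\F_j,\G)\mid\F_j\bigr]+4\sqrt{\Lambda_j+k\eta}.
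\]
The first term has expectation at most $\E\Var(Z\mid\G)$. For the second, use Jensen's inequality, \eqref{good} and $2/(n\eta)+k\eta=2\sqrt{2k/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Let $\chi=\sum_{i=1}^{k+1}\nabla f^{[i]}$ and $\Gamma=\E\chi\chi^\top=\sum_{i=1}^{k+1}\Sigma(f^{[i]})$. The projection $P_1$ is independent of $X$. For fixed $P_1$, conditioning on $P_1X$ preserves each Hermite degree. Apply \eqref{poinc} in the degrees up to $k+1$ and bound the other degrees by their norms. This gives
\[
\err_{1,m}\le\E\tr P_1^\perp\Gamma+\frac1{k+2}.
\]
Realise the points as $\theta_a=\tth(X_a)$ with independent copies $X_a$ of $X$. Let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda>0$. The vector
\[
w=\frac1m\sum_a\bigl(u^\top\chi(X_a)\bigr)\bigl(\nabla f(X_a)+\tau e_a\bigr)
\]
lies in the range of $P_1$. Since $\E(u^\top\chi)\nabla f=\lambda u$ and $\E(u^\top\chi)^2=\lambda$, we have $\E|w-\lambda u|^2\le2\lambda/m$. Hence $\lambda\,\E|P_1^\perp u|^2\le\min(\lambda,2/m)$. Summing over the eigenvalues, we get for every projection $Q$
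\[
\E\tr P_1^\perp\Gamma\le\sum_\lambda\min(\lambda,2/m)\le\tr Q^\perp\Gamma+\frac{2\rank Q}{m}.
\]
Adding the subspaces from Lemma~\ref{lowdim} for $l=0,\dots,k$ gives $Q$ with $\tr Q^\perp\Gamma\le\delta/2$ and $\rank Q\le C'(k,\delta)\dd^k$. This proves the bound. It is an average over points independent of $X$, so some deterministic choice does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(i) Let $r=2+k/d$ and $L=\lceil Ar^2\rceil$, where $A\ge1$ is a large absolute constant. Put $s=\lfloor(d-1)/(2\log2L)\rfloor$. If $k\le e^{d/8}$ and $d$ is large, then $2\log2L\le2\log(36A)+d/2\le d-1$. Hence $s\ge1$ and $s\ge d/(8\log2L)$. Consider
\[
Z=f(X)=s^{-1/2}\sum_{b=1}^s\max_{i\le L}|X_{bi}|,\qquad X\in\R^{sL}.
\]
This is the maximum of $(2L)^s$ centred variables of variance one, so $\dd\le d$ by \eqref{logN}. The Gumbel limit theorem and Fatou's lemma give $\Var Z=\Var\max_i|X_{1i}|\ge c/\log2L$. By symmetry $\Sigma(f)=\Id/(sL)$, and $k/(sL)\le8L^{-1/2}\log2L$. Lemma~\ref{reveal} yields
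\[
\err_k^*\ge\frac{c}{\log2L}-4\bigl(8L^{-1/2}\log2L\bigr)^{1/2}\ge\frac{c}{2\log2L}
\]
if $A$ is large enough. Finally, $\log2L\le C\log r$.

(ii) Let $X$ consist of vectors $x_1,\dots,x_k\in\R^p$ and a tensor $Y\in(\R^p)^{\otimes k}$. On the product of $k$ unit spheres put
\[
G(X,\theta)=\sum_{i=1}^kx_i^\top\theta_i+\beta\,Y[\theta_1,\dots,\theta_k],\qquad\sigma^2=k+\beta^2 .
\]
Let $Y^*=\max_\theta|Y[\theta_1,\dots,\theta_k]|$. By a net argument there is $C_k$ such that $Y^*\le C_k\sqrt p$, both in expectation and with probability tending to one as $p\to\infty$. Take $\beta=1/(8C_k)$. Then $k\E|x_1|\le\E Z\le(k+1)\sqrt p$, so $\dd$ is of order $p$ for fixed $k$.

The polynomial $q=p^{-k/2}Y[x_1,\dots,x_k]$ has $\E q=0$ and $\E q^2=1$. Integration by parts in $Y$ gives
\[
\E Zq=\beta p^{-k/2}\,\E\prod_ix_i^\top\tth_i .
\]
Comparison with the point $\theta_i=x_i/|x_i|$ shows that $\sum_i(|x_i|-x_i^\top\tth_i)\le2\beta Y^*$. So all the factors exceed $\sqrt p/2$ with probability tending to one. As $p^{-k/2}\prod_i|x_i|$ has second moment one, $\E Zq\ge\beta2^{-k-1}$ for large $p$.

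We have $q=q^{[k+1]}$ and $T_{k+1}(q)=(k+1)!\Sym U$. Here $\Sym$ denotes symmetrisation, and $U$ is the coefficient tensor of $q$ with the variables in the order $Y,x_1,\dots,x_k$. The matrix $U_{(1)}U_{(1)}^\top$ is $p^{-k}$ times the projection onto the coordinates of $Y$. For a fixed projection $P$ it follows that
\[
\|\E[q\mid PX]\|_{L^2}^2\le(k+1)!\,\|PU_{(1)}\|^2\le(k+1)!\,p^{-k}\rank P .
\]
Since $\Var Z\le\sigma^2$,
\begin{align*}
\|Z-\E[Z\mid PX]\|_{L^2}&\ge\E Zq-\E\bigl(Z\,\E[q\mid PX]\bigr)\\
&\ge\beta2^{-k-1}-\sigma\bigl((k+1)!\,p^{-k}\rank P\bigr)^{1/2}.
\end{align*}
The claim follows after conditioning on the external randomness.
\end{proof}

\subsection{Auxiliary results}

The first lemma adapts the adaptive sampling argument of \citet{DRVW} for low-rank approximation. Using the matrix $\Sigma(g)$ to select directions is the active subspace method of \citet{CDW}.

\begin{lemma}\label{energy}
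For every $\eta>0$ there is $j\in\{0,\dots,R-1\}$ for which \eqref{good} holds.
\end{lemma}

\begin{proof}
Condition on $\F_j$, and let $\theta_a$ be the points of the next round. The vectors $\psi^a=P_j^\perp\phi(\theta_a)$ are independent copies of $\psi_j$. The matrix $\Delta_j=P_{j+1}-P_j$ is the projection onto the span of the vectors $\psi^a+\tau e_a$, and it is independent of $\psi_j$. The new vectors $e_a$ are orthogonal to all values of $\psi_j$.

For a unit eigenvector $u$ of $\Sigma_j$ with eigenvalue $\lambda>0$, put
\[
w=\frac1m\sum_a(u^\top\psi^a)(\psi^a+\tau e_a).
\]
Then $\Delta_jw=w$, $\E[u^\top w\mid\F_j]=\lambda$ and $\E[|w|^2\mid\F_j]\le\lambda^2+2\lambda/m$. The Cauchy--Schwarz inequality gives
\[
\E\bigl[|\Delta_ju|^2\mid\F_j\bigr]\ge\Bigl(1+\frac2{m\lambda}\Bigr)^{-1}.
\]
Consequently
\[
\E|\psi_j|^2-\E|\psi_{j+1}|^2=\E|\Delta_j\psi_j|^2=\E\tr\Delta_j\Sigma_j\ge\Bigl(1+\frac2{m\eta}\Bigr)^{-1}\E\Lambda_j .
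\]
The left sides sum over $j<R$ to at most one.
\end{proof}

\begin{lemma}\label{tracelemma}
For every $j$, $\E\tr T_2(f^j)\le\tr T_2(f)\le\sqrt\dd$.
\end{lemma}

\begin{proof}
Keep the sampling scheme fixed and replace $f$ by the smooth convex function $g(x)=\E f(x+\delta X')$. Define $g^j$ in the same way as $f^j$. Then
\[
\tr T_2(g^j)=\E[\tr P_j^\perp\nabla^2g(X)\mid\F_j]\le\E[\tr\nabla^2g(X)\mid\F_j],
\]
so $\E\tr T_2(g^j)\le\tr T_2(g)$. As $\delta\to0$ we have $g\to f$ uniformly, and both sides converge by \eqref{trace}.
\end{proof}

The next lemma carries the revealment argument of \citet{SS} over from bits to linear measurements.

\begin{lemma}\label{reveal}
Let $g$ be $1$-Lipschitz. For a linear scheme with transcript $\G$ and projection $P$,
\[
\Var\E[g(X)\mid\G]\le4\sqrt s,\qquad\text{where } s=\E\tr P\,\Sigma(g).
\]
\end{lemma}

\begin{proof}
Let $k\ge1$. Given $\G$, the polynomial $x\mapsto g^{[k]}(PX+P^\perp x)$ has $k$th derivative $(P^\perp)^{\otimes k}T_k$. The operator $\Id-(P^\perp)^{\otimes k}$ is dominated by the sum of the $k$ operators which apply $P$ to one index. By \eqref{herm},
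\[
\Var(g^{[k]}\mid\G)\ge\frac{\|(P^\perp)^{\otimes k}T_k\|^2}{k!}\ge\|g^{[k]}\|_{L^2}^2-\tr P\,\Sigma(g^{[k]}).
\]
Thus $\|\E[g^{[k]}\mid\G]\|_{L^2}^2\le\E\tr P\,\Sigma(g^{[k]})$. The right sides sum to $s$, so for every integer $K\ge0$
\[
\|\E[g\mid\G]-\E g\|_{L^2}\le\sqrt{Ks}+(K+1)^{-1/2}.
\]
Take $K=\lfloor s^{-1/2}\rfloor$, or let $K\to\infty$ if $s=0$.
\end{proof}

The last lemma says that each Hermite component of $f$ nearly lives on a fixed subspace whose dimension is polynomial in $\dd$. Its second step applies Maurey's empirical method to one variable at a time.

\begin{lemma}\label{lowdim}
For every integer $l\ge0$ and every $\varepsilon>0$ there is a projection $Q$ with $\rank Q\le C(l,\varepsilon)\dd^l$ and $\tr Q^\perp\Sigma(f^{[l+1]})\le\varepsilon$.
\end{lemma}

\begin{proof}
For $l=0$ the matrix $\Sigma(f^{[1]})$ has rank at most one. Let $l\ge1$ and $T=T_{l+1}(f)$. For independent standard Gaussian vectors $x_1,\dots,x_l$ put
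\[
J=T[\,\cdot,\cdot,x_1,\dots,x_{l-1}],\qquad v=T[\,\cdot,x_1,\dots,x_l]=Jx_l .
\]
Then $\E vv^\top=l!\,\Sigma(f^{[l+1]})$ and $\E\|J\|^2=\|T\|^2\le l!$. Fix $\gamma>0$.

\emph{Step 1. There are $r\le C(l,\gamma)\dd$ and a projection $\Pi=\Pi(x_1,\dots,x_{l-1})$ of rank at most $r$ with $\E\|J\Pi^\perp\|^2\le\gamma^2$.}

For small $s>0$ put $t=(l-1)s^2$ and
\[
J_s=s^{1-l}\,2^{1-l}\sum_{\omega\in\{\pm1\}^{l-1}}\omega_1\cdots\omega_{l-1}\,\nabla^2f_t\Bigl(s\sum_{i<l}\omega_ix_i\Bigr).
\]
For $l=1$ this means $J_s=J=T_2(f)$. Each Hessian in the sum is positive semidefinite with expected trace $\tr T_2(f)$. Hence $\E\|J_s\|_{S_1}\le s^{1-l}\sqrt\dd$.

The average over signs is the orthogonal projection onto the functions which are odd in each $x_i$. It preserves Hermite degrees and removes all degrees below $l-1$. In degree $l-1$ it keeps only the multilinear part, which is $s^{l-1}J$. By \eqref{heat} and $\|T_{i+2}\|^2\le(i+1)!$,
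\[
\E\|J_s-J\|^2\le s^{2-2l}\sum_{i\ge l}(i+1)t^i .
\]
This tends to zero with $s$, at a rate depending only on $l$.

Let $\Pi$ be the projection onto the top $r$ right singular vectors of $J$. Any matrix $B$ is within Hilbert--Schmidt distance $\|B\|_{S_1}/\sqrt r$ of a matrix of rank at most $r$. Therefore
\[
\E\|J\Pi^\perp\|\le\E\|J-J_s\|+s^{1-l}\sqrt{\dd/r}.
\]
This can be made arbitrarily small by choosing first $s$ and then $r/\dd$. Hypercontractivity gives $\E\|J\Pi^\perp\|^4\le\E\|J\|^4\le9^l(l!)^2$. H\"older's inequality completes the step.

\emph{Step 2.} Let $b=\lceil l!(r+2)/\gamma^2\rceil$. We construct subspaces $V_0,\dots,V_l$ such that $V_i$ depends only on $x_{i+1},\dots,x_l$ and
\[
\dim V_i\le b^i,\qquad\|\operatorname{dist}(v,V_i)\|_{L^2}\le2i\gamma .
\]
Start with $V_0=\operatorname{span}v$. Given $V_{i-1}$, let $\bar v$ be the projection of $v$ onto it. Freeze all variables except $x_i$. By the symmetry of $T$ we have $v=Jx_i$, where $J$ and $\Pi$ are now evaluated at the frozen variables. Write $\bar v=\bar v(x_i)$.

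Take new independent standard Gaussian vectors $z_1,\dots,z_b$ and put
\[
V_i=\sum_{a=1}^bV_{i-1}(z_a,x_{i+1},\dots,x_l),\qquad
w=\frac1b\sum_{a=1}^b(z_a^\top\Pi x_i)\,\bar v(z_a)\in V_i .
\]
With $\bar J=\E_z\bar v(z)z^\top$ we have $\E_zw=\bar J\Pi x_i$, so
\[
v-w=J\Pi^\perp x_i+(J-\bar J)\Pi x_i+(\E_zw-w).
\]
The first term has $L^2$ norm at most $\gamma$. The second has norm at most $\|v-\bar v\|_{L^2}$, because $\|J-\bar J\|^2\le\E_z|Jz-\bar v(z)|^2$ by Bessel's inequality. Since $|\bar v(z)|\le|Jz|$, the squared norm of the third is at most
\[
b^{-1}\E|Jz|^2|\Pi z|^2\le b^{-1}(r+2)\E\|J\|^2\le\gamma^2 .
\]
Fixing a suitable value of $z_1,\dots,z_b$ completes the induction. The subspace $V_l$ is deterministic. Take $\gamma=\sqrt\varepsilon/(2l)$ and let $Q$ be the projection onto $V_l$.
\end{proof}

\section{Appendix}

Here we prove the variance bound for convex functions that was used for Theorem~\ref{main}. It is modelled on the theorem of \citet{BKS} for monotone Boolean functions. The idea that second-degree Hermite coefficients play the role of influences under convexity appears in \citet{DNS}. Integrating an inequality between consecutive levels along a flow follows \citet{EG}, where the inequality is that of \citet{Ta}.

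We use two known facts about matrices.
\begin{description}
\item[$\boldsymbol{(A1)}$] \emph{Attach real numbers $\alpha_i$ to the rows and $\beta_j$ to the columns of a matrix $B$. Then $\|(B_{ij}\mathbf 1\{\alpha_i\le\beta_j\})\|_{S_4}\le C\|B\|_{S_4}$.} This is Matsaev's theorem on triangular truncation; see \citet[Chapter III]{GK}. By changing the labels it also covers strict and reversed inequalities.
\item[$\boldsymbol{(A2)}$] \emph{If $Y=\sum_iX_iB_i$ with fixed symmetric matrices $B_i$, then $\E\tr e^{\lambda Y}\le\tr\exp(\lambda^2\E Y^2/2)$.} See \citet{Tr}.
\end{description}

\subsection{An inequality for three Hermite tensors}

What matters in the next lemma is that the constant $0.9$ is smaller than one.

\begin{lemma}\label{three}
Let $g$ be smooth and convex, with bounded derivatives of orders one to four and $T_2\ne0$. Put $H=\nabla^2g(X)$ and $\ell=\log(e\,\E\|H\|^2/\|T_2\|^2)$. Then
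\[
\|T_3\|^2\le0.9\,\|T_2\|\,\|T_4\|+C\ell\,\|T_2\|^2 .
\]
\end{lemma}

\begin{proof}
Write $T=T_3$ and $t=\|T\|$, and assume $t>0$. Note that $\ell\ge1$. Choose an orthonormal basis in which $S=T_{(1)}T_{(1)}^\top$ is diagonal, with entries $s_a$. Then $\tr S=t^2$. Indices with $s_a=0$ do not occur in $T$, and we omit them from all sums and matrices below. Integration by parts gives
\begin{equation}\label{ibp}
\E H_{ai}X_b=T_{abi},\qquad\E H_{ii'}X_bX_{b'}=(T_4)_{bib'i'}+\delta_{bb'}(T_2)_{ii'} .
\end{equation}
Let $\kappa=10^{-3}$, and let $K>1$ be an absolute constant to be fixed in Case 2. Put
\[
U_{abi}=T_{abi}\mathbf 1\{Ks_i\le\min(s_a,s_b)\}.
\]
By symmetry, $3\|U\|^2$ is the part of $t^2$ carried by the triples in which one weight is at least $K$ times smaller than the other two. In particular $3\|U\|^2\le t^2$.

\emph{Case 1: $3\|U\|^2<(1-\kappa)t^2$.}
In every other triple, two of the weights differ by a factor less than $K$. So the triples with $1/K<s_a/s_b<K$ carry at least $\kappa t^2/3$. Group the indices by their weights, using either the intervals $(K^{2j},K^{2j+2}]$ or the intervals $(K^{2j+1},K^{2j+3}]$, $j\in\mathbb Z$. Each such pair $a,b$ falls into one class in at least one of the two groupings. Hence one grouping, with classes $I$, satisfies
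\[
\sum_I\sum_{a,b\in I}\sum_iT_{abi}^2\ge\kappa t^2/6 .
\]
Let $\mu_I$ be the right endpoint of the interval of $I$, so that $\sum_I\mu_I|I|\le K^2t^2$. The matrix $Y_I=\mu_I^{-1/2}(\sum_iT_{abi}X_i)_{a,b\in I}$ satisfies $\E Y_I^2\preceq\mu_I^{-1}S_{II}\preceq\Id$. For $\lambda\ge1$ we have $(u-\lambda)_+^2\le e^{\lambda(u-\lambda)}$. So $(A2)$ gives $\E\|(Y_I-\lambda)_+\|^2\le|I|e^{-\lambda^2/2}$. By \eqref{ibp}, $H\succeq0$ and the Cauchy--Schwarz inequality,
\begin{align*}
\kappa t^2/6\le\sum_I\sqrt{\mu_I}\,\E\langle H_{II},Y_I\rangle
&\le\sum_I\sqrt{\mu_I}\,\E\bigl\langle H_{II},\lambda\Id+(Y_I-\lambda)_+\bigr\rangle\\
&\le Kt\Bigl(\lambda\|T_2\|+e^{-\lambda^2/4}(\E\|H\|^2)^{1/2}\Bigr).
\end{align*}
The choice $\lambda^2=2\ell$ yields $t^2\le C\ell\|T_2\|^2$.

\emph{Case 2: $3\|U\|^2\ge(1-\kappa)t^2$.}
Put $A=U_{(1)}U_{(1)}^\top+\kappa S$, so that $\tr A\le(1/3+\kappa)t^2$. Let $U'$ and $\widehat U$ be obtained by applying $A^{-1/4}$ and $A^{-1/2}$, respectively, to the first index of $U$. Define
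\[
Y_{ai}=\sum_bU'_{abi}X_b,\qquad
F_{bib'i'}=\sum_aU'_{abi}U'_{ab'i'}=\sum_a\widehat U_{abi}U_{ab'i'} .
\]
By \eqref{ibp}, $\|U\|^2=\langle T,U\rangle=\E\tr(A^{1/4}HY^\top)$. Since $H\succeq0$, the Cauchy--Schwarz inequality applies to this bilinear form. With \eqref{ibp} and the symmetry of $T_4$ it gives
\begin{align}
\|U\|^4&\le\tr(A^{1/2}T_2)\,\E\tr(YHY^\top)\notag\\
&\le\|T_2\|(\tr A)^{1/2}\Bigl(\|T_4\|\,\|\Sym F\|+\|T_2\|\,\|U'_{(3)}\|_{S_4}^2\Bigr).\label{cs}
\end{align}

We first bound some Schatten norms, with constants independent of $K$. We have $\|S^{-1/4}T_{(j)}\|_{S_4}^4=\tr S=t^2$. The matrix $U_{(3)}$ is a triangular truncation of $T_{(3)}$. The matrix $U_{(2)}$ is a triangular truncation of $T_{(2)}$ with some columns set to zero. So $(A1)$ gives
\begin{equation}\label{s1}
\|S^{-1/4}U_{(j)}\|_{S_4}\le C\sqrt t,\qquad j=2,3.
\end{equation}
For $\beta\in\{1/4,1/2\}$ put $U^\beta_{abi}=(s_i/s_a)^\beta U_{abi}$. On the support of $U$,
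\[
(s_i/s_a)^\beta=K^{-\beta}\int_0^1\mathbf 1\{Ks_i>u^{1/\beta}s_a\}\,du .
\]
Hence $(A1)$ also gives $\|S^{-1/4}U^\beta_{(3)}\|_{S_4}\le CK^{-\beta}\sqrt t$. Since $A\succeq\kappa S$ and the square root is operator monotone, $A^{-\beta}S^\beta$ has operator norm at most $\kappa^{-\beta}$. Applying this matrix to the first index of $U^\beta$, for the two values of $\beta$, we get
\begin{equation}\label{s2}
\|U'_{(3)}\|_{S_4}\le C\sqrt t,\qquad\|S^{1/4}\widehat U_{(3)}\|_{S_4}\le CK^{-1/2}\sqrt t .
\end{equation}

Next we bound $\|\Sym F\|^2=\frac1{24}\sum_\pi\langle F,F^\pi\rangle$, where $\pi$ runs over the permutations of the four indices. Each term is a sum of products of two copies of $F$. Each copy splits the four indices into two pairs. Call an index \emph{low} in that copy if it is the last argument of its factor $U'$. The copy vanishes unless each low index has a strictly smaller weight than its partner.

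For eight permutations the two splittings agree. Six of them give zero, since they order some pair in opposite ways. The other two give $\|F\|^2$. This is at most $\tr A$, because $0\preceq U'_{(1)}U_{(1)}'^\top\preceq A^{1/2}$.

For the other sixteen permutations the four pairs form a cycle of length four. If no index is low in both copies, the weights must decrease strictly all around the cycle, and the term is zero. Otherwise take an index that is low in both copies and look at the opposite index. Either it is low in some copy, or its two neighbours are low, one in each copy. In both cases there are opposite indices $i,i'$ such that $i$ is low in the first copy and $i'$ is low in the second.

Let $b$ be the partner of $i$ in the first copy, which is also the partner of $i'$ in the second. Let $b'$ be the remaining index. Then
\[
\langle F,F^\pi\rangle=\sum_{a,a',b,b'}\Bigl(\sum_i\widehat U_{abi}V'_{a'b'i}\Bigr)\Bigl(\sum_{i'}\widehat U_{a'bi'}V_{ab'i'}\Bigr),
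\]
where each of $V,V'$ is either $U$ or $U$ with its last two indices exchanged. The first bracket is an entry of the matrix $(S^{1/4}\widehat U_{(3)})^\top S^{-1/4}V'_{(3)}$. By H\"older's inequality, \eqref{s1} and \eqref{s2}, this matrix has Hilbert--Schmidt norm at most $CK^{-1/2}t$. The same holds for the second bracket. So the term is at most $Ct^2/K$ in absolute value.

We can therefore fix $K$ so that
\[
\|\Sym F\|^2\le\frac{\tr A}{12}+\frac{Ct^2}{K}\le\Bigl(\frac1{36}+\kappa\Bigr)t^2 .
\]
Inserting this and \eqref{s2} into \eqref{cs} gives
\[
t^2\le\frac{9\,(1/3+\kappa)^{1/2}(1/36+\kappa)^{1/2}}{(1-\kappa)^2}\,\|T_2\|\,\|T_4\|+C\|T_2\|^2 .
\]
The fraction is less than $0.89$.
\end{proof}

\subsection{A variance bound for convex functions}

\begin{proposition}\label{convex}
If $g$ is convex and $1$-Lipschitz and $\|T_2\|^2\le\delta$ with $0<\delta<1$, then
\[
\Var g(X)\le|T_1|^2+\frac{C}{\log(1/\delta)}.
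\]
\end{proposition}

\begin{proof}
We may assume that $g$ is not affine. Its distributional Hessian is then a nonzero positive semidefinite measure, so $\nabla^2g_t(z)\ne0$ for all $z$ and all $t<1$. Put
\[
y(t)=\sum_{k\ge2}k(k-1)t^{k-2}\|g^{[k]}\|_{L^2}^2,\qquad0\le t<1 .
\]
By \eqref{heat}, the $j$th derivative of $y$ equals $\E\|\nabla^{j+2}g_t(\sqrt tX)\|^2$. We have $0<y(0)\le\delta$. Also $y(1/2)\le1$, since $(k-1)2^{2-k}\le1$.

For $t\le1/4$ apply Lemma~\ref{three} to the function $x\mapsto g_{1/2}(z+\sqrt{1/2-t}\,x)$, whose tensors are $(1/2-t)^{k/2}\nabla^kg_t(z)$. Divide by $(1/2-t)^3$ and average over $z=\sqrt tX$. Use the Cauchy--Schwarz inequality for the first term. For the second, use the joint concavity of $(u,v)\mapsto u\log(ev/u)$ and $y(1/2)\le1$. This gives
\[
y'\le0.9\sqrt{yy''}+C_1\,y\log(e/y)\qquad\text{on }[0,1/4].
\]
With $\ell=\log(e/y)\ge1$ and $\rho=y'/y=-\ell'\ge0$ it becomes
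\[
\rho\le0.9\sqrt{\rho'+\rho^2}+C_1\ell .
\]
Let $C_2=\max(20C_1,100)$. Wherever $\rho>C_2\ell$, we get $0.95\rho\le0.9\sqrt{\rho'+\rho^2}$, and so $\rho'\ge\rho^2/10$.

Suppose $\rho(t_0)>C_2\ell(t_0)$ for some $t_0\le1/8$. From then on $\rho$ increases and $\ell$ decreases, so the inequality persists on $[t_0,1/4]$. Thus $1/\rho$ starts below $1/100$ and decreases at rate at least $1/10$ for a time at least $1/8$. This is impossible. Hence $-\ell'\le C_2\ell$ on $[0,1/8]$, and
\[
y(1/8)\le e\,\delta^{c_2},\qquad c_2=e^{-C_2/8}.
\]
For every integer $k_0\ge0$ we now have
\[
\Var g(X)-|T_1|^2=\sum_{k\ge2}\|g^{[k]}\|_{L^2}^2\le8^{k_0}y(1/8)+\frac1{k_0+1}.
\]
Take $k_0=\lfloor c_2\log(1/\delta)/(2\log8)\rfloor$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Belomestny and Spokoiny(2013)]{BS}
Belomestny, D. and Spokoiny, V. (2013). Concentration inequalities for smooth random fields. arXiv preprint.

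\bibitem[Benjamini et~al.(1999)]{BKS}
Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.

\bibitem[Chatterjee(2008)]{Ch}
Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

\bibitem[Constantine et~al.(2014)]{CDW}
Constantine, P. G., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice: applications to kriging surfaces. \emph{SIAM J. Sci. Comput.} 36, A1500--A1524.

\bibitem[De et~al.(2022)]{DNS}
De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. \emph{Innovations in Theoretical Computer Science}.

\bibitem[De et~al.(2024)]{DNOS}
De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. A. (2024). Sparsifying suprema of Gaussian processes. arXiv preprint.

\bibitem[Deshpande et~al.(2006)]{DRVW}
Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 225--247.

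\bibitem[Eldan and Gross(2022)]{EG}
Eldan, R. and Gross, R. (2022). Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Invent. Math.} 230, 935--994.

\bibitem[Friedgut(1998)]{Fr}
Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18, 27--35.

\bibitem[Gohberg and Krein(1970)]{GK}
Gohberg, I. C. and Krein, M. G. (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.

\bibitem[Janson(1997)]{Ja}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Ledoux(2001)]{Le}
Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem[Paouris and Valettas(2018)]{PV}
Paouris, G. and Valettas, P. (2018). Dichotomies, structure, and concentration in normed spaces. \emph{Adv. Math.} 332, 438--464.

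\bibitem[Russo and Van Roy(2014)]{RV}
Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. \emph{Math. Oper. Res.} 39, 1221--1243.

\bibitem[Schramm and Steif(2010)]{SS}
Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171, 619--672.

\bibitem[Spokoiny(2012)]{Sp}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.

\bibitem[Srinivas et~al.(2010)]{SKKS}
Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{International Conference on Machine Learning}.

\bibitem[Talagrand(1996)]{Ta}
Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.

\bibitem[Thompson(1933)]{Th}
Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 285--294.

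\bibitem[Tropp(2012)]{Tr}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Wang and Jegelka(2017)]{WJ}
Wang, Z. and Jegelka, S. (2017). Max-value entropy search for efficient Bayesian optimization. \emph{International Conference on Machine Learning}.

\end{thebibliography}

\end{document}
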